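\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Finite range approximations of a spiking neural network with noise\\[4pt]
\large The memory needed for firing rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much memory a truncated Markov approximation must keep in order to reproduce the firing rates of a discrete time network of $N$ leaky Integrate-and-Fire neurons with Gaussian noise. The leak rate $\gamma\in(0,1)$ is fixed and $\Lambda$ bounds the signal to noise ratio. For $N\le\Lambda\le e^N$ and $N\to\infty$, the worst-case range is $(1+o(1))N\log\log\Lambda/|\log\gamma|$, although a range $O(\log\Lambda)$ already makes the Kullback--Leibler divergence small. The lower bound comes from an explicit network in which the truncation predicts that a neuron is almost always silent, when in fact it almost always fires. It extends, with an error close to $1/2$, to all neuron-by-neuron approximations whose transition probabilities are correct within a factor $e$. The upper bound holds for all synaptic weights and controls relative errors.
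\end{abstract}

\section{Introduction}

A neuron keeps a trace of the spikes it has received since it last fired, and there is no bound on how long ago that was. The spike trains of even simple Integrate-and-Fire networks therefore have unbounded memory. To compute with them, one cuts the memory at some range $R$ and works with the resulting Markov chain. The trace of a spike fades geometrically, so one expects a short range to be enough. We ask how large $R$ must be for the most basic statistic, the firing rate.

We consider the discrete time leaky Integrate-and-Fire network of Soula, Beslon and Mazet \cite{SBM}, whose dynamics with noise was analysed by Cessac \cite{C}. He described the spike trains by a Gibbs distribution and introduced its range-$R$ truncation. He then bounded the Kullback--Leibler divergence per time step between the two by $K'\gamma^R$, where $\gamma$ is the leak rate. For fixed $\gamma$ one has $K'=O(N\Lambda^2)$. Here $N$ is the number of neurons, and $\Lambda$ bounds the threshold and the total input of a neuron in units of the noise amplitude. This led to the suggestion \cite[Section 4.2]{C} that
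\begin{equation}\label{suggest}
R\sim\frac{\log K'}{|\log\gamma|}=O\big(\log(N\Lambda)\big)
\end{equation}
might do in practice. Truncations of this kind have since been used, for instance, in linear response theory \cite{CAC}.

A small divergence per time step does not by itself control stationary averages. For chains of infinite order, such control comes from the $\bar d$-estimates of Bressaud, Fern\'andez and Galves \cite{BFG}, Fern\'andez and Galves \cite{FG}, and Gallo, Lerasle and Takahashi \cite{GLT}, or from the projective estimates of Trejo-Valencia and Ugalde \cite{TU}. Their constants involve a coupling time or the exponential of a sum of variations. In the present model these are bounded by $e^{O(N\Lambda^2)}$, which gives a sufficient range of order $N\Lambda^2$. O'Cinneide's entrywise bound for finite chains \cite{OC} (see also \cite{TVW}) involves no coupling time. However, it multiplies the error $\gamma^R$ by the number of states, here $2^{NR}$. There is thus an exponential gap between \eqref{suggest} and what these methods guarantee, and we know of no earlier lower bound.

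We close this gap for $\Lambda\ge N$. With $\gamma$ fixed and $N$ large, the worst-case range needed for firing rates is of order $\log\Lambda+N\log\log\Lambda$. If moreover $\Lambda\le e^N$, it equals
\begin{equation}\label{main}
(1+o(1))\,\frac{N\log\log\Lambda}{|\log\gamma|}.
\end{equation}
For $\Lambda=N$ this is exponentially larger than \eqref{suggest}. The upper bound does not need $\Lambda\ge N$. In particular, for a fixed network and noise amplitude $\sigma_B\to0$, a range $O(\log(1/\sigma_B))$ is enough, in place of $O(\sigma_B^{-2})$.

The double logarithm comes from the reset. The past acts on a neuron only until its next spike, and the leak erases it after about $\log\Lambda$ steps. So the past can do little more than select one of about $\log\Lambda$ firing times for each neuron, and the network has about $(\log\Lambda)^N$ effective states. We prove that errors in the transition probabilities are amplified by essentially no more than this number. Conversely, we build a network which uses nearly all of these states as the positions of a random walk. The sign of the drift of the walk is set by a single neuron, and truncation reverses it.

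The paper is organized as follows. Section \ref{Sdef} defines the model and its transition probabilities. We treat together the Gaussian formula of \cite{C} and the exact conditional law of the dynamics, and every result holds for both. Section \ref{Supper} proves the upper bound. Section \ref{Snet} constructs the network. Section \ref{Scons} derives the lower bound and \eqref{main}, and extends the lower bound to other ways of cutting the memory.

\section{Definitions and preliminary results}\label{Sdef}

\subsection{Model definition}

\paragraph{Dynamics.}
Fix $\gamma\in(0,1)$ and put $\kappa=|\log\gamma|$. Neuron $i\in\{1,\dots,N\}$ has membrane potential $V_i(t)$. We set $\omega_i(t)=1$ if $V_i(t)\ge\theta$ and $\omega_i(t)=0$ otherwise, where $\theta>0$ is the threshold. The dynamics is
\begin{equation}\label{dyn}
V_i(t+1)=\gamma\,(1-\omega_i(t))\,V_i(t)+u_i(t)+\sigma_BB_i(t),
\qquad u_i(t)=I_i+\sum_{j}W_{ij}\,\omega_j(t).
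\end{equation}
The $W_{ij}$ are the synaptic weights, the $I_i$ are constant currents, and the $B_i(t)$ are independent standard Gaussian variables. We call $u_i(t)$ the \emph{drive}. The \emph{age} of a neuron at time $t$ is $t$ minus the time of its last spike before $t$.

\paragraph{Signal to noise ratio.}
We rescale so that $\sigma_B=1$. For $\Lambda\ge3$, let $\cN(N,\Lambda)$ be the set of networks of $N$ neurons such that
\[
\theta+|I_i|+\sum_j|W_{ij}|\le\Lambda\qquad\text{for all }i.
\]
Throughout, $c$ and $C$ are positive constants depending only on $\gamma$. They may change from line to line.

\paragraph{Histories.}
Let $\cA=\{0,1\}^N$ be the set of spiking patterns. A \emph{history} is a sequence $x=(\dots,\omega(-2),\omega(-1))$ of patterns. We write $xw$ for the history obtained by appending a finite block $w$ to $x$. We fix a reference history $x^*$.

\subsection{The transition probability}

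Let $\varphi$ be the standard Gaussian density. Fix a cutoff $\vartheta\in\{\theta,+\infty\}$, and for a probability density $f$ put
\[
\cT_uf(y)=\frac{\int_{-\infty}^{\vartheta}f(v)\,\varphi(y-\gamma v-u)\,dv}{\int_{-\infty}^{\vartheta}f(v)\,dv}.
\]
Take a history $x$, a neuron $i$ and a range $R\ge1$. Let $\tau$ be the last firing time of $i$ in $[-R,-1]$, with $\tau=-R$ if there is none. Define
\begin{equation}\label{filter}
f=\cT_{u_i(-1)}\cdots\cT_{u_i(\tau+1)}\,\varphi\big(\cdot-u_i(\tau)\big),
\qquad g_i^{(R)}(1|x)=1-g_i^{(R)}(0|x)=\int_\theta^\infty f.
\end{equation}
The \emph{range-$R$ truncation} is the kernel $g^{(R)}(a|x)=\prod_ig_i^{(R)}(a_i|x)$, $a\in\cA$. Proposition \ref{Pcont} shows that it converges as $R\to\infty$. We denote the limits by $g_i=g_i^{(\infty)}$ and $g=g^{(\infty)}$.

\paragraph{Interpretation.}
For $\vartheta=+\infty$ the density $f$ is Gaussian, and $\log g$ and $\log g^{(R)}$ are the potentials $\psi$ and $\psi^{(R)}$ of \cite{C}. That formula neglects the information that a silent neuron has stayed below threshold. It is discussed as an approximation in \cite[Section 4.3.2]{CC}.

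For $\vartheta=\theta$ this information is kept, and $g$ is the exact transition probability of \eqref{dyn} from the first time at which all neurons fire together. Indeed, once the raster is specified, the drives are known. The raster then imposes separate conditions on the noise of each neuron in each inter-spike interval. The neurons are therefore conditionally independent, and $\cT_u$ is Bayes' rule followed by one step of \eqref{dyn}. A simultaneous spike occurs almost surely, because $\gamma<1$ makes the potentials return to a bounded set infinitely often.

Everything below holds for either choice of $\vartheta$.

\paragraph{The noiseless potential.}
Let $U_i^{(R)}(x)$ be obtained by starting from $u_i(\tau)$ and applying $U\mapsto\gamma\min(U,\vartheta)+u_i(t)$ for $t=\tau+1,\dots,-1$. These maps are $\gamma$-contractions. Hence $U_i=U_i^{(\infty)}=\lim_RU_i^{(R)}$ exists, and
\begin{equation}\label{Ubound}
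|U_i^{(R)}|\le\frac{\Lambda}{1-\gamma},\qquad|U_i^{(R)}-U_i|\le\frac{\Lambda\gamma^R}{1-\gamma}.
\end{equation}
Along a raster, write $U_i(t)$ for the value of $U_i$ at the history preceding time $t$. Then
\begin{equation}\label{Urec}
U_i(t+1)=\gamma\,(1-\omega_i(t))\min(U_i(t),\vartheta)+u_i(t).
\end{equation}

\subsection{Elementary bounds}

\paragraph{Log-concave densities.}
Call a smooth density $e^{-p}$ on an interval \emph{$\lambda$-concave} if $p''\ge\lambda>0$. Restriction to a subinterval preserves this property. Let $V$ have such a density, with mode $v^*$, which may be an endpoint. We use four standard facts.
\begin{enumerate}
\item[(a)] If $B$ is an independent standard Gaussian variable, the density of $\gamma V+u+B$ is $(1+\gamma^2/\lambda)^{-1}$-concave.
\item[(b)] $P(\pm(V-\E V)\ge r)\le e^{-\lambda r^2/2}$ for $r\ge0$.
\item[(c)] $\E(V-v^*)^2\le1/\lambda$.
\item[(d)] If $\nu$ is $1$-concave on $(-\infty,\vartheta)$ and $\tilde\nu$ is a smooth positive density on the same interval, then $|\E_{\tilde\nu}V-\E_\nu V|\le\E_{\tilde\nu}|(\log(\tilde\nu/\nu))'|$.
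\end{enumerate}
For (a) and (b) see \cite{SW}. Fact (c) follows from $\lambda(v-v^*)^2\le(v-v^*)p'(v)$ and integration by parts.

Fact (d) is a case of the asymmetric Brascamp--Lieb inequality of Menz and Otto \cite{MO}. To check it on a half-line, write $\nu=e^{-p}$. Since $p'(v)-v$ is nondecreasing,
\[
0\le k(z):=\Cov_\nu(V,1_{V>z})\le\Cov_\nu(p'(V),1_{V>z})\le\nu(z).
\]
With $r=\tilde\nu/\nu$, the difference of the means is $\Cov_\nu(V,r(V))=\int kr'$. Its modulus is at most $\int\nu|r'|$, as claimed.

\begin{proposition}\label{Ptail}
Let $1\le R\le\infty$. Put $\Delta_1=(\theta-U_i^{(R)}(x))_+$ and $\Delta_0=(U_i^{(R)}(x)-\theta)_+$. Then
\[
e^{-C(1+\Delta_s^2)}\le g_i^{(R)}(s|x)\le Ce^{-c\Delta_s^2},\qquad s=0,1.
\]
\end{proposition}

\begin{proposition}\label{Pcont}
If $x$ and $x'$ have the same last $k\ge1$ patterns and $k\le R,R'\le\infty$, then
\[
\big|\log g_i^{(R)}(s|x)-\log g_i^{(R')}(s|x')\big|\le C_0\Lambda^2\gamma^k,\qquad s=0,1,
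\]
where $C_0$ depends only on $\gamma$.
\end{proposition}

We prove both for finite ranges. The second then gives the existence of $g$, and both pass to the limit.

\begin{proof}[Proof of Proposition \ref{Ptail}]
By (a), all the densities produced in \eqref{filter} are $(1-\gamma^2)$-concave. Restriction to $(-\infty,\vartheta)$ moves the mode from $v^*$ to $\min(v^*,\vartheta)$. By (c), it therefore moves the mean from $\bar v$ to within $C$ of $\min(\bar v,\vartheta)$. These errors are damped by $\gamma$ at each step, so the mean of $f$ is within $C$ of $U_i^{(R)}(x)$. The upper bound now follows from (b).

Next, $f$ is the density of a sum $Y+B$ of independent variables, with $B$ standard Gaussian and $\operatorname{Var}Y\le C$. Thus $|Y-U_i^{(R)}(x)|\le C$ with probability at least $1/2$. The Gaussian tail of $B$ gives the lower bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Pcont}]
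Let $f$ be any density of the form \eqref{filter}, and let $|u|\le\Lambda$. Write $\E_{f,y}$ for expectation under the density proportional to $f(v)\varphi(y-\gamma v-u)$ on $(-\infty,\vartheta)$. This density is $1$-concave, and
\begin{equation}\label{score}
(\log\cT_uf)'(y)=u-y+\gamma\,\E_{f,y}V.
\end{equation}
Let $v^*$ be the mode of $f$ restricted to $(-\infty,\vartheta)$, so that $|v^*|\le C\Lambda$. For $y=\gamma v^*+u$ the mode under $\E_{f,y}$ is also $v^*$. Changing $y$ by $d$ multiplies the density by a constant times $e^{\gamma dv}$, which moves the mode by at most $\gamma|d|$. By (c),
\begin{equation}\label{post}
\E_{f,y}|V|\le C\Lambda+\gamma|y|.
\end{equation}

If neuron $i$ fires in the common part of $x$ and $x'$, the two probabilities are equal. Otherwise they come from two densities $f_0,\tilde f_0$ of the form \eqref{filter}, to which the same $k-1$ maps $\cT_u$ are applied. Let $f_j,\tilde f_j$ be the successive images, and put $\chi_j=\log(f_j/\tilde f_j)$. By \eqref{score} and \eqref{post}, $|\chi_0'(y)|\le C\Lambda+2|y|$. By \eqref{score} and (d),
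\[
|\chi_{j+1}'(y)|\le\gamma\,\E_{f_j,y}|\chi_j'(V)|.
\]
Hence $|\chi_j'(y)|\le\alpha_j+2\gamma^{2j}|y|$, where $\alpha_0=C\Lambda$ and $\alpha_{j+1}=\gamma(\alpha_j+C\Lambda\gamma^{2j})$. This gives $\alpha_j\le C\Lambda\gamma^j$, and so
\[
|\chi_j(y)-\chi_j(0)|\le C\gamma^j(\Lambda^2+y^2).
\]

Let $J$ be $\mathbb R$, $[\theta,\infty)$ or $(-\infty,\theta)$. By Jensen's inequality, $\log(\int_Jf_j/\int_J\tilde f_j)$ lies between the averages of $\chi_j$ under the normalized restrictions of $\tilde f_j$ and of $f_j$ to $J$. By (c), both restrictions have second moment at most $C\Lambda^2$. The logarithm is therefore within $C\Lambda^2\gamma^j$ of $\chi_j(0)$. Taking $J=\mathbb R$ gives $|\chi_j(0)|\le C\Lambda^2\gamma^j$. The two half-lines, with $j=k-1$, give the result.
\end{proof}

\subsection{The equilibrium state}

By Proposition \ref{Ptail} and \eqref{Ubound}, every pattern has conditional probability at least
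\[
\delta=e^{-CN\Lambda^2}.
\]
After the pattern in which all neurons fire, neither $g$ nor $g^{(R)}$ depends on the earlier history. Two copies of the chain can therefore be coupled so that, at each step, they merge for good with probability at least $\delta$. Together with continuity, this shows that $g$ and $g^{(R)}$ have unique invariant measures $\mu$ and $\mu^{(R)}$. The firing rates are
\[
r_i=\mu(\omega_i(0)=1),\qquad r_i^{(R)}=\mu^{(R)}(\omega_i(0)=1).
\]
As in \cite{C}, Proposition \ref{Pcont} bounds the Kullback--Leibler divergence per time step:
\begin{equation}\label{KL}
d(\mu^{(R)},\mu)\le\|\log g^{(R)}-\log g\|_\infty\le C_0N\Lambda^2\gamma^R.
\end{equation}

\section{A sufficient range}\label{Supper}

\subsection{The effective number of states}

Let $P_x(w)$ be the probability under $g$ that the history $x$ is followed by the block $w$. The sum in the next proposition is known in coding theory as the Shtarkov sum \cite{Sh}. It will play the role of the number of states.

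\begin{proposition}\label{Pcount}
For every $n$,
\[
\sum_{w\in\cA^n}\sup_xP_x(w)\le M:=(C\log\Lambda)^N.
\]
\end{proposition}

\begin{proof}
Let $L_0\ge1$ be the least integer with $C_0\Lambda^2\gamma^{L_0}/(1-\gamma)\le1$. Then $L_0+1\le C\log\Lambda$. The sum is nondecreasing in $n$, so we may assume $n\ge L_0$.

The \emph{signature} of a block $w=w(1)\cdots w(n)$ is the vector $s\in\{1,\dots,L_0,\infty\}^N$ of first firing times. We put $s_i=\infty$ if neuron $i$ has not fired by time $L_0$. For each $s$, define a probability $Q_s$ on $\cA^n$ as follows. At times $t\le\min(s_i,L_0)$, neuron $i$ fires if and only if $t=s_i$. At later times it follows $g_i(\cdot\,|\,x^*w(1)\cdots w(t-1))$.

Let $w$ have signature $s$, and compare $P_x(w)$ with $Q_s(w)$ factor by factor. For $t\le\min(s_i,L_0)$ the factor of neuron $i$ in $Q_s$ equals $1$. For $t>s_i$ the two factors are equal, because of the reset. For $s_i=\infty$ and $t>L_0$ their ratio is at most $\exp(C_0\Lambda^2\gamma^{t-1})$, and the product of these ratios over $t$ is at most $e$. Thus $P_x(w)\le e^NQ_s(w)$ for all $x$. Summing over $w$ gives at most $e^N(L_0+1)^N$.
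\end{proof}

\subsection{A convexity inequality}

The next argument is in the spirit of the entropy bound on the variation of a martingale of probabilities; see \cite{Ne}.

\begin{lemma}\label{Lconv}
Let $Y_0,Y_1,Y'$ be random variables with values in an interval $J$ of length $H$. Assume that $Y_0$ and $Y_1$ have the same law and that $|Y'-Y_1|\le1$. Let $\cF$ be a $\sigma$-algebra such that the conditional law of $Y'$ given $\cF$ is at most a fixed measure $\mathfrak m$ on $J$, of mass $M'$. Then, with $\bar Y=\E[Y_1|\cF]$,
\[
\E|Y_1-\bar Y|\le1+4M'\log(1+H)\;\E|\bar Y-Y_0|.
\]
\end{lemma}

\begin{proof}
Let $\Phi$ be a primitive of $t\mapsto\int\operatorname{sgn}(t-s)\log(1+|t-s|)\,\mathfrak m(ds)$. On $J$ we have $|\Phi'|\le M'\log(1+H)$. Put $Z=|Y_1-\bar Y|$ and $D=\E[Z|\cF]$. By domination and Jensen's inequality,
\[
\Phi''(t)=\int\frac{\mathfrak m(ds)}{1+|t-s|}\ge\E\Big[\frac1{1+|t-Y'|}\,\Big|\,\cF\Big]\ge\frac1{2+D+|t-\bar Y|}.
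\]
Taylor's formula gives
\[
\Phi(Y_1)\ge\Phi(\bar Y)+\Phi'(\bar Y)(Y_1-\bar Y)+\frac{Z^2}{2(2+D+Z)}.
\]
The last term is convex in $Z\ge0$. Its conditional expectation is therefore at least $D^2/(4+4D)\ge(D-1)/4$. Since $\E\Phi(Y_1)=\E\Phi(Y_0)$,
\[
\frac{\E D-1}{4}\le\E[\Phi(Y_0)-\Phi(\bar Y)]\le M'\log(1+H)\,\E|Y_0-\bar Y|.\qedhere
\]
\end{proof}

\subsection{Convergence of the approximation}

\begin{theorem}\label{Tupper}
There is a constant $C$, depending only on $\gamma$, such that the following holds for all $N\ge1$, all $\Lambda\ge3$, every network in $\cN(N,\Lambda)$ and every block $w$ of length $\ell\ge1$. Let $\tilde g$ be a transition kernel with $\|\log\tilde g-\log g\|_\infty\le\varepsilon$, and let $\tilde\mu$ be an invariant measure of $\tilde g$. Then
\begin{equation}\label{gen}
\Big|\frac{\tilde\mu(w)}{\mu(w)}-1\Big|\le\ell^2\Lambda^4(C\log\Lambda)^N\varepsilon,
\end{equation}
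provided that the right-hand side is at most $1$. Under the same proviso,
\begin{equation}\label{rates}
\Big|\frac{r_i^{(R)}}{r_i}-1\Big|\le\Lambda^6(C\log\Lambda)^N\gamma^R\qquad\text{for all }i.
\end{equation}
\end{theorem}

\begin{proof}
Write $\cL F(x)=\sum_ag(a|x)F(xa)$, and define $\tilde\cL$ from $\tilde g$ in the same way. As usual in perturbation theory \cite{Sc}, we start from the Poisson equation.

\emph{The Poisson equation.} Let $F(x)=1/\mu(w)$ if $x$ ends with $w$, and $F(x)=0$ otherwise. Then $\mu(F)=1$ and $0\le F\le\delta^{-\ell}$. By the coupling described above, the oscillation of $\cL^tF$ is at most $\delta^{-\ell}(1-\delta)^{(t-\ell)_+}$. Hence the series $h=\sum_{t\ge0}(\cL^tF-1)$ converges and solves
\[
h-\cL h=F-1.
\]
The oscillation of $h$ is at most $H:=\delta^{-\ell}(\ell+2/\delta)$.

Suppose that $x$ and $x'$ have the same last $n\ge\ell$ patterns. By Proposition \ref{Pcont}, the laws of their futures are within $CN\Lambda^2\gamma^n$ in total variation. So $|\cL^tF(x)-\cL^tF(x')|\le C\delta^{-\ell}N\Lambda^2\gamma^n$ for every $t$. Take the geometric mean of this bound and the oscillation bound, and sum over $t$. This gives
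\[
|h(x)-h(x')|\le H\,(CN\Lambda^2\gamma^n)^{1/2}.
\]
Since $\log(1+H)\le C\ell N\Lambda^2$, we can fix $n$ with $\ell\le n\le C\ell N\Lambda^2$ so that the right-hand side is at most $1$. Put
\[
\Gamma=\big(4eM\log(1+H)+2\big)\,n.
\]
For $C$ large, the right-hand side of \eqref{gen} is at least $12\Gamma\varepsilon$. We may therefore assume $\Gamma\varepsilon\le1/12$, and in particular $n\varepsilon\le1$.

\emph{The fluctuations of $h$.} Let $(X_t)$ be the stationary chain of histories with kernel $\tilde g$ and law $\tilde\mu$. Put
\[
D_0=\tilde\mu\big(|\tilde\cL h-h|\big),\qquad
D_1=\E|h(X_1)-\tilde\cL h(X_0)|,\qquad
D_2=\tilde\mu\big(|\cL h-\tilde\cL h|\big).
\]
By invariance, $\tilde\mu(|\tilde\cL^{j+1}h-\tilde\cL^jh|)\le D_0$ for all $j$.

Let $w'$ be the block of the last $n$ patterns of $X_n$. Its conditional probability given $X_0$ is at most $e^{n\varepsilon}\sup_xP_x(w')$. By Proposition \ref{Pcount}, Lemma \ref{Lconv} applies with $\cF=\sigma(X_0)$, with $M'\le eM$, and with
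\[
Y_0=h(X_0),\qquad Y_1=h(X_n),\qquad Y'=h(x^*w').
\]
It gives
\[
\E|h(X_n)-\tilde\cL^nh(X_0)|\le1+4eM\log(1+H)\,nD_0.
\]
Conditioning on $(X_0,X_1)$ shows that the same bound holds for $\E|\tilde\cL^{n-1}h(X_1)-\tilde\cL^nh(X_0)|$. Replacing these two terms by $h(X_1)$ and $\tilde\cL h(X_0)$ costs at most $2(n-1)D_0$. Thus
\begin{equation}\label{D1}
D_1\le1+\Gamma D_0.
\end{equation}

\emph{Closing the estimate.} We have
\[
\cL h(x)-\tilde\cL h(x)=\sum_a\big(g(a|x)-\tilde g(a|x)\big)\big(h(xa)-\tilde\cL h(x)\big)
\]
and $|g-\tilde g|\le2\varepsilon\tilde g$. Hence $D_2\le2\varepsilon D_1$. The Poisson equation and invariance give
\[
|\tilde\mu(F)-1|=|\tilde\mu(\tilde\cL h-\cL h)|\le D_2,
\qquad D_0\le D_2+\tilde\mu(|F-1|)\le2+2D_2.
\]
With \eqref{D1}, we obtain $D_2\le2\varepsilon(1+2\Gamma+2\Gamma D_2)$. Since $\Gamma\varepsilon\le1/12$, it follows that $D_2\le12\Gamma\varepsilon$. This proves \eqref{gen}.

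For \eqref{rates}, take $\ell=1$ and $\varepsilon=C_0N\Lambda^2\gamma^R$, sum over the patterns in which neuron $i$ fires, and enlarge $C$.
\end{proof}

\section{A network which needs a long range}\label{Snet}

The network runs a nearest-neighbour random walk on an interval of length about $2K$, where $K$ is close to $(\log\Lambda)^N$ on the logarithmic scale. It then displays the side on which the walk left the interval. A drift much larger than $1/K$ decides the outcome.

Building automata from threshold neurons goes back to McCulloch and Pitts \cite{MP}. Timers and counters made of memoryless spiking neurons are studied by Hitron and Parter \cite{HP}. Such neurons hold one bit each, and we need about $\log_2\log\Lambda$ bits per neuron. We therefore store the position of the walk in the phases of tonically firing neurons, as in a delay-line memory.

\subsection{Parameters}

Fix $\eta\in(0,1/2)$. In this section $N$ is large in terms of $\eta$ and $\gamma$. Except in Section \ref{Sshort} we assume $N\le\Lambda\le e^{N^2}$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $N\to\infty$, uniformly in $\Lambda$. Put
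\[
A=\Lambda^{2/3},\qquad\theta=C_1A,\qquad L=\Big\lfloor\frac{\log\Lambda}{32\kappa}\Big\rfloor.
\]
The constant $C_1\ge4$ depends only on $\gamma$ and is chosen in the proof of Proposition \ref{Pmachine}.

Let $b$ be a large integer depending only on $\eta$. By Bertrand's postulate there are distinct primes $p_1,\dots,p_b$ in $[2^{-b}L,L]$. Put
\[
T=p_1\cdots p_b,\qquad m=\Big\lfloor\frac N{b+C_*+1}\Big\rfloor,\qquad K=T^m,
\]
where $C_*$ is an absolute constant specified in Section \ref{Scounter}. For $b$ and then $N$ large,
\[
(1-\eta/3)\,N\log\log\Lambda\le\log K\le N\log L.
\]
Finally, let $q$ be the largest integer for which $G=4(q(q+1)+1)$ satisfies $\kappa G\le(1-\eta/3)\log K$. Then
\begin{equation}\label{scales}
\kappa(G-5)\ge(1-\eta)N\log\log\Lambda,\qquad K\gamma^G\to\infty,\qquad\log K=o(A^2),\qquad q=o(N).
\end{equation}
The third relation uses $\Lambda\ge N$, and the fourth uses $\Lambda\le e^{N^2}$.

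\subsection{Building blocks}

A \emph{fault} is a spike emitted when $U_i(t)\le\theta/2$, or a spike omitted when $U_i(t)\ge2\theta$.

One neuron, denoted by $\rho$, serves to start the computation. It has current $(1-\gamma)(\theta-A)$, self-weight $\gamma(\theta-A)$ and no other input. The other neurons described here and in Section \ref{Scounter} form the \emph{machine}. Each of them receives the weight $\Lambda/2$ from $\rho$.

Apart from that weight, the current and weights of a machine neuron will have total modulus $O(\theta\gamma^{-4L})=O(\Lambda^{19/24})$, which is at most $\Lambda^{5/6}$. So the network belongs to $\cN(N,\Lambda)$. Moreover, whatever the history, a spike of $\rho$ gives every machine neuron
\[
U_i\ge\frac\Lambda2-\frac{\Lambda^{5/6}}{1-\gamma}\ge2\theta
\]
at the next time.

A \emph{run} is a stretch of raster which follows a spike of $\rho$ and contains no fault and no further spike of $\rho$. We number its times $0,1,2,\dots$, so that the whole machine fires at time $0$. The following descriptions concern a run. They follow from \eqref{Urec} by induction on time.

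\paragraph{Gates.}
An OR gate has current $0$ and weight $2\theta$ from each of its inputs. A NOT gate has current $2\theta$ and weight $-2\theta$ from its input. The drive of a gate is either $0$ or at least $2\theta$. A silent gate therefore has $U_i=0$, and nothing is carried over by the leak. Each gate computes its Boolean function with delay one. A \emph{copy} is an OR gate with one input.

\paragraph{Oscillators.}
Put $v=2\theta/(1-\gamma)$. An oscillator of period $P$ has current $2\theta$ and self-weight $v(\gamma-\gamma^{2-P})$. In the absence of input, at age $k$ it has
\[
U_i=v\,(1-\gamma^{k+1-P}).
\]
This is at most $0$ for $k<P$ and equals $2\theta$ for $k=P$, so the neuron fires at age $P$. It also receives the weight $v\gamma^{2-P}$ from a \emph{restart} gate. A restart spike raises $U_i$ to at least $v$ at any age, and makes the oscillator fire.

\paragraph{Timers.}
A timer contains $b$ oscillators, with periods $4p_1,\dots,4p_b$ and a common restart gate. After a restart spike at time $t$, and until the next one, they fire all together exactly at the times $t+1+4Tj$, $j\ge0$.

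A single \emph{detector} neuron recognizes these coincidences. It receives the weight $J=4\theta/(1-\gamma)$ from each oscillator. With $v_0=2\theta-bJ$, its current is $(1-\gamma)v_0$ and its self-weight is $\gamma v_0$. Let $\tau\le t$ be its last firing time, and let $n(l)$ be the number of oscillators firing at time $l$. Then
\[
U_i(t+1)=v_0+J\sum_{l=\tau}^t\gamma^{t-l}n(l).
\]
If $n(t)=b$, this is at least $2\theta$. Suppose that $n(t)<b$. There is no coincidence in $[\tau,t]$, since an earlier one would have made the detector fire after $\tau$. No spike in $[\tau,t]$ is therefore caused by a restart, and the spikes of oscillator $j$ in this interval are $4p_j$ apart. The sum is then at most
\[
\frac{b-1+\gamma}{1-\gamma^{4\min_jp_j}}\le b-\frac{1-\gamma}2,
\]
and $U_i(t+1)\le0$. Thus the detector fires exactly one time unit after each coincidence.

Two copies follow the detector. A spike of the second copy is a \emph{tick} of the timer. A restart at time $t$ produces ticks at the times $t+4+4Tj$.

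\paragraph{The coin.}
The coin has current $(1-\gamma)\theta/2$. It receives the weight $2\theta$ from a \emph{clear} gate and the weight $\frac\theta2(1+\gamma^{G-1/2})$ from a \emph{test} gate. Its drives are nonnegative, so a clear spike always makes it fire. It then has $U_i=\frac\theta2(1-\gamma^k)$ at age $k$, and stays silent until it is tested. If the test spike takes effect at age $k$, then
\begin{equation}\label{coinU}
U_i=\theta+\frac\theta2\big(\gamma^{G-1/2}-\gamma^k\big),
\end{equation}
and the outcome is random. Three copies deliver this outcome four time units after the test spike. What the coin does between a test and the next clear spike will play no role.

\subsection{The counter}\label{Scounter}

\paragraph{Automata.}
Every Boolean function is an OR of negated ORs of literals. It is therefore computed, with delay exactly four, by four layers of gates: copies and NOTs, then ORs, then NOTs, then one OR.

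We use finite automata whose numbers of states and of input bits are bounded by absolute constants. Each is thus realized by a bounded number of gates. Its state at time $t+4$ is a prescribed function of its state and inputs at time $t$. Restart, clear and test gates are bits of these states.

To initialize the automata, let $s_0$ be an OR gate without input, and let $s_j$ copy $s_{j-1}$ for $j=1,2,3$. In a run, $s_j$ fires exactly at times $0,\dots,j$. Every automaton reads $s_0$ and $s_3$. If $s_0$ fires, it moves to its initial state. If $s_3$ fires and $s_0$ does not, it moves to an idle state, which issues no command and is not left during the run. Both rules apply whatever the other bits are.

From time $4$ on, the automata are therefore idle except at the times $4(k+1)$, $k\ge0$. We call time $4(k+1)$ \emph{step} $k$. At step $0$ all automata are in their initial states.

\paragraph{Digits.}
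There are timers $0,1,\dots,m$. Timer $0$ belongs to an automaton called the \emph{controller}. Timer $i\ge1$ belongs to an automaton called \emph{cell} $i$. At step $0$ these automata restart their timers, and all automata ignore their other inputs.

At a step $k\ge1$, timer $i$ ticks if and only if $k\equiv z_i\pmod T$. Here the \emph{phase} $z_i$ is one plus the last step before $k$ at which the timer was restarted. The controller holds an integer $y\in\{-2,-1,0,1\}$, initially $0$. Between the rounds described below, the stored number is
\[
S=yK+\sum_{i=1}^md_iT^{i-1},\qquad d_i=(z_i-z_0)\bmod T\in\{0,\dots,T-1\}.
\]
Initially $S=0$.

\paragraph{Rounds.}
From step $1$ on, the machine repeats the following round.
\begin{enumerate}
\item The controller issues a clear spike. At the same step it releases one token into each of two rings of automata, of lengths $q$ and $q+1$, which meet only at the controller. Tokens advance one place per step. They first return together after $q(q+1)$ steps and are then removed. One step later the controller issues a test spike. The coin is thus tested at age $G$. The controller sets $e_1=+1$ if the coin fires and $e_1=-1$ otherwise, and passes $e_1$ to cell $1$.

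\item On receiving $e_i\in\{-1,0,1\}$, cell $i$ waits for a tick of timer $i$, say at step $k$. It has $d_i=0$ exactly when timer $0$ ticks at step $k$, and $d_i=T-1$ exactly when timer $0$ ticks at step $k+1$. It sets $e_{i+1}=1$ if $(e_i,d_i)=(1,T-1)$, sets $e_{i+1}=-1$ if $(e_i,d_i)=(-1,0)$, and sets $e_{i+1}=0$ otherwise. It restarts its timer at step $k+2+e_i$, which adds $3+e_i$ to $z_i$ modulo $T$. At step $k+4$ it passes $e_{i+1}$ to cell $i+1$, or to the controller if $i=m$.

\item The controller waits for a tick of timer $0$ and restarts that timer two steps later. This adds $3$ to $z_0$ modulo $T$. It then adds $e_{m+1}$ to $y$, and halts if $y=1$ or $y=-2$.
\end{enumerate}
A round replaces each $d_i$ by $d_i+e_i-Te_{i+1}$. It therefore replaces $S$ by $S+e_1$. It lasts at most $G+O(mT)\le K$ time units. The machine halts when $S$ reaches $K$ or $-K-1$.

The \emph{output} neuron is the OR of the state bit ``halted with $y=1$'' and of three successive copies of this bit. From four time units after the halt, it fires at every time if $S=K$, and never if $S=-K-1$.

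\paragraph{Number of neurons.}
Each digit uses $b$ oscillators and a bounded number of other neurons. We take $C_*$ to be this bound, which does not depend on $b$. At least $m$ neurons remain. The rest of the construction, including the neuron of Section \ref{Sshort}, needs $b+O(q)=o(m)$ of them. Unused neurons have zero current and zero weights.

\subsection{The effect of noise}

\begin{proposition}\label{Pcoin}
Let $2\le R\le\infty$. Suppose that the coin, after being cleared, is tested in a run at an age $G'\le G$. Put $k=\min(G',R)$. Under $g^{(R)}$ the coin fires with a probability which depends only on $k$. This probability is at least $\frac12+c\gamma^G$ if $k=G$, and at most $\frac12-c\gamma^G$ if $k\le G-1$.
\end{proposition}

\begin{proof}
Consider the Gaussian sequence $Z_0=0$, $Z_l=\gamma Z_{l-1}+u_l+B_l$, where $u_1,\dots,u_k$ are the last $k$ drives of the coin. For $l\ge1$ its variances lie in $[1,1/(1-\gamma^2)]$. Its means are at most $\theta/2$ for $l<k$, and the mean of $Z_k$ is given by \eqref{coinU}. This last mean is at least $\theta+c\gamma^G$ if $k=G$, and at most $\theta-c\gamma^G$ if $k\le G-1$.

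For $\vartheta=\infty$ the firing probability is $P(Z_k\ge\theta)$, and the claim follows. For $\vartheta=\theta$ it is the same probability conditioned on $Z_1,\dots,Z_{k-1}<\theta$. This conditioning changes it by at most $Ge^{-c\theta^2}$, which is $o(\gamma^G)$ by \eqref{scales}.
\end{proof}

\begin{definition}
A kernel $\tilde g=\prod_i\tilde g_i$ is \emph{admissible} if $\tilde g_\rho$ depends only on the past spikes of $\rho$, and there is $R'\le\infty$ with $\gamma^{R'}\le\Lambda^{-1/2}$ such that $\|\log\tilde g_i-\log g_i^{(R')}\|_\infty\le1$ for all $i$.
\end{definition}

Let $\Pi(p)$ be the probability that the simple random walk with upward probability $p$, started at $0$, reaches $K$ before $-K-1$. Since $K\gamma^G\to\infty$, the gambler's ruin formula gives
\begin{equation}\label{ruin}
\Pi(p)=1-o(1)\ \text{ if }\ p\ge\tfrac12+c\gamma^G,\qquad
\Pi(p)=o(1)\ \text{ if }\ p\le\tfrac12-c\gamma^G.
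\end{equation}

\begin{proposition}\label{Pmachine}
Let $\tilde g$ be admissible. Suppose that at every test of a round in a run, it makes the coin fire with the same probability $p$. Then, under any invariant measure of $\tilde g$, the output neuron has firing rate $\Pi(p)+o(1)$, uniformly in $\tilde g$ and $p$.
\end{proposition}

\begin{proof}
By \eqref{Ubound}, $|U_i^{(R')}-U_i|\le C\Lambda^{1/2}\le\theta/4$. By Proposition \ref{Ptail}, a given neuron commits a fault at a given time with conditional probability at most $Ce^{-c\theta^2}$, whatever the history.

The value of $U_\rho^{(R')}$ is either $\theta-A$ or $(\theta-A)(1-\gamma^{R'})$, so it lies in $[\theta-2A,\theta-A]$. The conditional firing probability of $\rho$ therefore lies in $[e^{-C_2A^2},e^{-cA^2}]$, where $C_2$ does not depend on $C_1$. Put $t_*=\lceil e^{(C_2+1)A^2}\rceil$, and choose $C_1$ so large that $Nt_*e^{-c\theta^2}\to0$.

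Consider a stationary raster on $[0,t_*]$. With probability $1-o(1)$, the neuron $\rho$ fires in this interval but not in its last $K^4$ times. Here we use $\log K=o(A^2)$. Condition on the history before time $0$ and on such a spike train of $\rho$. Since $\tilde g$ is a product and $\tilde g_\rho$ does not see the other neurons, they still evolve according to their kernels $\tilde g_i$. With conditional probability $1-o(1)$ there is no fault in $[0,t_*]$. The last spike of $\rho$ then starts a run which covers at least $K^4$ times and includes $t_*$.

The outcomes of the tests in this run, up to the first fault, the halt or time $t_*$, can be extended to an independent sequence with parameter $p$. The associated walk reaches $K$ or $-K-1$ after a mean number of moves at most $(2K+1)^2$, whatever $p$ is. By Markov's inequality, it does so within $K^3/2$ moves with probability $1-o(1)$. Each round lasts at most $K$ time units. Outside an event of probability $o(1)$, the output therefore fires at time $t_*$ exactly when the walk reaches $K$ first.
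\end{proof}

\subsection{Short ranges}\label{Sshort}

Proposition \ref{Pmachine} does not cover truncations with $\gamma^R>\Lambda^{-1/2}$. One more neuron, disconnected from the others, deals with them.

\begin{proposition}\label{Pshort}
Let $\theta=C_1\Lambda^{2/3}$. Consider a neuron $i$ with current $(1-\gamma)\theta$, self-weight $\gamma\theta+\log\Lambda$ and no other input. As $\Lambda\to\infty$, we have $r_i\to1$, while $r_i^{(R)}\to0$ uniformly for $1\le R\le\log\Lambda/(2\kappa)$.
\end{proposition}

\begin{proof}
Under each kernel the spikes form a renewal process, so the rate is the inverse of the mean inter-spike interval. We have $U_i=\theta+\log\Lambda$ at age $1$, and $U_i\in[\theta,\theta+\log\Lambda]$ at all ages. By Proposition \ref{Ptail}, under $g$ the interval exceeds $k\ge1$ with probability at most $Ce^{-c\log^2\Lambda}(1-c)^{k-1}$. Its mean tends to $1$.

Under $g^{(R)}$ the interval exceeds $R$ with probability at least $e^{-CR\log^2\Lambda}\ge e^{-C\log^3\Lambda}$. At all later ages,
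\[
U_i^{(R)}=\theta(1-\gamma^R)\le\theta-\Lambda^{1/6},
\]
so the firing probability is at most $Ce^{-c\Lambda^{1/3}}$. The mean interval tends to infinity.
\end{proof}

\section{Consequences}\label{Scons}

\subsection{Firing rates}

\begin{theorem}\label{Tlower}
For every $\gamma\in(0,1)$ and $\eta\in(0,1/2)$ there is $N_0$ with the following property. If $\Lambda\ge N\ge N_0$, there is a network in $\cN(N,\Lambda)$ such that, for every range
\[
1\le R\le\frac{\max\big\{(1-\eta)N\log\log\Lambda,\ \tfrac12\log\Lambda\big\}}{|\log\gamma|},
\]
some neuron $i$ has $r_i\ge1-\eta$ and $r_i^{(R)}\le\eta$.
\end{theorem}

\begin{proof}
The neuron of Proposition \ref{Pshort} covers all $R$ with $\kappa R\le\frac12\log\Lambda$. If $\Lambda>e^{N^2}$, then $\frac12\log\Lambda\ge N\log\log\Lambda$ and nothing more is needed.

Otherwise take the whole network of Section \ref{Snet}. The remaining values of $R$ satisfy $\gamma^R\le\Lambda^{-1/2}$ and, by \eqref{scales}, $R\le G-5$. Both $g$ and $g^{(R)}$ are admissible. In Proposition \ref{Pcoin} we have $k=G$ for $g$, and $k=R$ for $g^{(R)}$. By Proposition \ref{Pmachine} and \eqref{ruin}, the output neuron has rate $1-o(1)$ under $\mu$ and rate $o(1)$ under $\mu^{(R)}$.
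\end{proof}

\noindent\textbf{Remark.} Take $\Lambda=N$, $\eta=1/100$, and the largest $R$ allowed by the theorem. By \eqref{KL}, $d(\mu^{(R)},\mu)\le(\log N)^{-N/2}$ for large $N$. Yet one neuron fires at least $99\%$ of the time under $\mu$, and at most $1\%$ of the time under $\mu^{(R)}$.

\subsection{The optimal range}

Let $R_*(N,\Lambda)$ be the least $R_0$ such that $|r_i^{(R)}-r_i|\le1/4$ for all $R\ge R_0$, all networks in $\cN(N,\Lambda)$ and all $i$.

\begin{theorem}\label{Tsharp}
Fix $\gamma\in(0,1)$. For $N$ large and all $\Lambda\ge N$,
\[
c\,(\log\Lambda+N\log\log\Lambda)\le R_*(N,\Lambda)\le C\,(\log\Lambda+N\log\log\Lambda).
\]
As $N\to\infty$, uniformly for $N\le\Lambda\le e^N$,
\[
R_*(N,\Lambda)=(1+o(1))\,\frac{N\log\log\Lambda}{|\log\gamma|}.
\]
\end{theorem}

\begin{proof}
By \eqref{rates}, $\kappa R_*\le N\log\log\Lambda+CN+6\log\Lambda$. For $N\le\Lambda\le e^N$ the last two terms are $o(N\log\log\Lambda)$. Theorem \ref{Tlower}, with $\eta$ arbitrarily small, gives the lower bounds.
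\end{proof}

The same proof applies when $1/4$ is replaced by any fixed number in $(0,1)$.

\subsection{Other ways of cutting the memory}

The truncation restarts the potential of a silent neuron from $0$ at time $-R$. One could restart it from its equilibrium value, or from a well-chosen distribution. No such change removes the lower bound.

\begin{definition}
A \emph{local rule of range $R$} assigns to each network in $\cN(N,\Lambda)$ a kernel $\tilde g=\prod_i\tilde g_i$. The factor $\tilde g_i(\cdot|x)$ may depend only on $i$, on the parameters $\theta$, $I_i$, $(W_{ij})_j$, and on the last $R$ firing states of neuron $i$ and of the neurons $j$ with $W_{ij}\ne0$. The rule is \emph{faithful} if $\|\log\tilde g_i-\log g_i\|_\infty\le1$ for every network and every $i$.
\end{definition}

Faithfulness is a weak requirement. By Proposition \ref{Pcont}, the truncation has it as soon as $\kappa R\ge2\log\Lambda+C$.

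\begin{theorem}\label{Tlocal}
Fix $\gamma\in(0,1)$ and $\eta\in(0,1/2)$. For $N$ large and $N\le\Lambda\le e^{N^2}$, there are two networks in $\cN(N,\Lambda)$ with the following property. Every faithful local rule of range $R\le(1-\eta)N\log\log\Lambda/|\log\gamma|$ makes an error of at least $\frac12-\eta$ on a firing rate of one of them.
\end{theorem}

\begin{proof}
The first network is that of Section \ref{Snet}. In the second, the controller issues the test spike at the step when the two tokens return together, rather than one step later. The coin is then tested at age $G-4$. We keep the same parameters for the coin, and the same labels for the coin and its presynaptic neurons. By Propositions \ref{Pcoin} and \ref{Pmachine} and by \eqref{ruin}, the output rate under $\mu$ is $1-o(1)$ in the first network and $o(1)$ in the second.

A faithful local rule gives admissible kernels, with $R'=\infty$. Since $R\le G-5$, the coin sees the same window at every test in both networks. This window contains a spike of the test gate at the last time, and no other spike. The rule thus gives the coin the same probability $p$ in both networks. By Proposition \ref{Pmachine}, it predicts the output rate $\Pi(p)+o(1)$ for both. One of the two errors is at least $\frac12-o(1)$.
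\end{proof}

\section{Discussion and conclusion}

The leak sets the rate $\gamma^R$ at which the transition probabilities forget the past. Stationary averages can amplify what is left by about the effective number of states of the network. The balance $\gamma^R(\log\Lambda)^N\approx1$ gives the range \eqref{main}. We end with the limits of this result.

\subsection{Models fitted to data}

Theorems \ref{Tlower} and \ref{Tlocal} concern approximations computed from the parameters of the neurons. They do not apply to the Markov chain built from the marginals of $\mu$ itself, or to a maximum entropy model constrained by measured firing rates. Such models reproduce the rates by construction.

\subsection{Other regimes}

The lower bound assumes $\Lambda\ge N$, and its weights are large compared with the noise. For $\Lambda=N$, rescaling turns it into a network with bounded parameters and noise amplitude $1/N$. For bounded parameters and a noise amplitude independent of $N$, one has $\Lambda=O(N)$, and Theorem \ref{Tupper} gives the sufficient range $O(N\log\log N)$. We do not know whether this is attained there. For fixed $N$ and $\Lambda\to\infty$, we have only located the coefficient of $\log\Lambda/|\log\gamma|$ between $1/2$ and $6$.

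Finally, our network is designed for the purpose, and the range \eqref{suggest} may well be adequate for random weights. Theorem \ref{Tlower} shows that a proof of this would have to use properties of the network beyond the leak rate and the size of the weights.

\begin{thebibliography}{99}

\bibitem{BFG} X.~Bressaud, R.~Fern\'andez and A.~Galves. Speed of $\bar d$-convergence for Markov approximations of chains with complete connections. A coupling approach. \emph{Stochastic Process. Appl.}, 83:127--138, 1999.

\bibitem{C} B.~Cessac. A discrete time neural network model with spiking neurons. II. Dynamics with noise. \emph{J. Math. Biol.}, 62:863--900, 2011. arXiv:1002.3275.

\bibitem{CAC} B.~Cessac, I.~Ampuero and R.~Cofr\'e. Linear response for spiking neuronal networks with unbounded memory. arXiv:1704.05344.

\bibitem{CC} R.~Cofr\'e and B.~Cessac. Dynamics and spike trains statistics in conductance-based Integrate-and-Fire neural networks with chemical and electric synapses. arXiv:1212.3577.

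\bibitem{FG} R.~Fern\'andez and A.~Galves. Markov approximations of chains of infinite order. \emph{Bull. Braz. Math. Soc.}, 33:295--306, 2002.

\bibitem{GLT} S.~Gallo, M.~Lerasle and D.~Y. Takahashi. Markov approximations of chains of infinite order in the $\bar d$-metric. arXiv:1107.4353.

\bibitem{HP} Y.~Hitron and M.~Parter. Counting to ten with two fingers: compressed counting with spiking neurons. arXiv:1902.10369.

\bibitem{MP} W.~S. McCulloch and W.~Pitts. A logical calculus of the ideas immanent in nervous activity. \emph{Bull. Math. Biophys.}, 5:115--133, 1943.

\bibitem{MO} G.~Menz and F.~Otto. Uniform logarithmic Sobolev inequalities for conservative spin systems with super-quadratic single-site potential. \emph{Ann. Probab.}, 41:2182--2224, 2013.

\bibitem{Ne} A.~Neyman. The maximal variation of martingales of probabilities and repeated games with incomplete information. \emph{J. Theoret. Probab.}, 26:557--567, 2013.

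\bibitem{OC} C.~A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. \emph{Numer. Math.}, 65:109--120, 1993.

\bibitem{SW} A.~Saumard and J.~A. Wellner. Log-concavity and strong log-concavity: a review. \emph{Stat. Surv.}, 8:45--114, 2014.

\bibitem{Sc} P.~J. Schweitzer. Perturbation theory and finite Markov chains. \emph{J. Appl. Probab.}, 5:401--413, 1968.

\bibitem{Sh} Yu.~M. Shtarkov. Universal sequential coding of single messages. \emph{Probl. Inf. Transm.}, 23:175--186, 1987.

\bibitem{SBM} H.~Soula, G.~Beslon and O.~Mazet. Spontaneous dynamics of asymmetric random recurrent spiking neural networks. \emph{Neural Computation}, 18(1), 2006.

\bibitem{TVW} E.~Thiede, B.~Van Koten and J.~Weare. Sharp entrywise perturbation bounds for Markov chains. arXiv:1410.1431.

\bibitem{TU} L.~Trejo-Valencia and E.~Ugalde. Projective distance and $g$-measures. arXiv:1503.00749.

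\end{thebibliography}

\end{document}
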